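\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assume}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\SX}{\mathcal X}
\newcommand{\MR}{\mathfrak R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The Minimax Regret of Generalized Low-Rank Matrix Bandits\\ with Adaptive Arm Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a generalized low-rank matrix bandit, the rewards of matrix-valued arms are governed by an unknown $d_1\times d_2$ matrix of rank $r$. For $d\times d$ matrices and general arm sets, the known regret bounds are $\Omega(dr\sqrt T)$ and $\widetilde O(d^{3/2}\sqrt{rT})$, and each has been conjectured to be tight. We close this gap in the contextual model, where the arm set may depend on the history. For every smooth link with positive slope, every shape and every rank, the minimax regret is
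\[
\Theta\Big(\sqrt{d_1d_2(d_1+d_2)\,r\,T\log T}\Big)
\]
once $T$ exceeds a polynomial in the dimensions. For shorter horizons, our bounds agree up to a factor $O(\sqrt{\log(d_1d_2)})$. The lower bound uses arm sets under which the rewards carry no information about the row space of the unknown matrix. For a single fixed arm set, we prove the lower bound $\widetilde\Omega(d^{5/4}r^{3/4-o(1)}\sqrt T)$. Hence regret proportional to the intrinsic dimension $(d_1+d_2)r$ is unattainable in both models.
\end{abstract}

\section{Introduction}
A contextual bandit learner repeatedly sees a set of candidate actions, plays one of them, and observes the reward of that action alone \citep{Abbasi:2011,Lattimore:2020}. When an action pairs two objects, such as a user and an item or a drug and a protein, its features form a matrix. Generalized low-rank matrix bandits model the mean reward of an arm $X\in\R^{d_1\times d_2}$ as $\mu(\ip{X}{\Theta^*})$, where $\Theta^*$ has rank at most $r$ \citep{Jun:2019,Lu:2021,Kang:2022}. The model has an ambient dimension and an intrinsic dimension,
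\[
p=d_1d_2,\qquad s=(d_1+d_2)r .
\]
Ignoring the rank gives regret $\widetilde O(p\sqrt T)$, and the purpose of the model is to do better.

How much better has remained unclear. \citet{Lu:2021} proved the bounds $\Omega(dr\sqrt T)$ and $\widetilde O(d^{3/2}\sqrt{rT})$ for $d\times d$ matrices. By analogy with sparse linear bandits, they conjectured that the upper bound is tight. The analogy does not supply a proof, since a matrix with $s$ nonzero entries usually has rank far above $r$. Moreover, on spherical arm sets, adaptive exploration does save a factor $\sqrt d$ \citep{Lattimore:2021,Huang:2021}.

The opposite view is that the regret should be $\widetilde O(s\sqrt T)$, as if the relevant subspace were known. This rate has been derived from the Stein-type method of \citet{Kang:2022} under an exploration condition, and it has also been conjectured to be minimax (see the discussion in \citealp{Lee:2023}). Recently, \citet{Xue:2026} stated it for multiple prioritized objectives and asked for matching lower bounds. Underlying all of this work is one question:
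\begin{center}
\textit{How much regret does the low-rank assumption save when the arm sets are arbitrary?}
\end{center}

We answer it for arm sets that may change with the history, and we rule out the rate $s\sqrt T$ even for fixed ones. Our contributions are the following.
\begin{itemize}
\item \textbf{Sharp lower bound.} For all $d_1,d_2,r,T$ and every smooth link, adaptive arm sets force regret $\Omega(\sqrt{psT\log(1+T/(ps))})$. This establishes the rate conjectured by \citet{Lu:2021} in the contextual model, and improves their lower bound by more than a factor $\sqrt{d/r}$.
\item \textbf{Matching algorithm.} A combination of known techniques attains $O(\sqrt{psT\log(1+T/s)})$, with no exploration distribution and no condition on the singular values. For $T\ge p^2s$, the minimax regret is therefore determined up to a constant factor, including its logarithm.
\item \textbf{Fixed arm sets.} A single finite arm set forces regret $\widetilde\Omega(d^{5/4}r^{3/4-o(1)}\sqrt T)$, which is polynomially larger than $dr\sqrt T$ whenever $r\le d^{1-\Omega(1)}$. The dependence on $r$ comes from packing $r^{2-o(1)}$ independent rank-one problems into one matrix of rank $r$.
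\end{itemize}
\citet{Lu:2021} formulated their conjecture for a fixed arm set. In that model our result narrows the gap but does not close it.

\section{Related Work}
We discuss earlier results on matrix bandits, adaptive arm sets, and the techniques that we borrow.

\paragraph{Matrix Bandits.}
\citet{Jun:2019} studied rank-one arms, for which \citet{Jang:2021} obtained regret $\widetilde O(\sqrt{d_1d_2(d_1+d_2)T})$. For general arms, \citet{Lu:2021} combined a covering of the low-rank matrices with optimism. Efficient two-stage methods have bounds that depend on an exploration distribution and on the smallest nonzero singular value \citep{Lu:2021,Kang:2022,Jang:2024}. Recent extensions treat lexicographic objectives \citep{Xue:2026} and unknown links \citep{Liu:2026}. Tight rates are known for special geometries, including phase retrieval \citep{Lattimore:2021} and adversarial bandit PCA \citep{Blanchard:2026}. \citet{Jang:2024} proved a $T^{2/3}$ lower bound for short horizons. We know of no published lower bound of order $\sqrt T$ with a dimension factor larger than $s$.

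\paragraph{Adaptive Arm Sets.}
History-dependent arm sets are the setting of the standard analyses of \citet{Abbasi:2011} and \citet{Foster:2020}. \citet{Jin:2026} determined the dependence of the regret on the number of arms in this setting, for unstructured parameters. His hard arm sets, like ours, are built from a running posterior. \citet{Li:2019} showed that changing arm sets can cost a factor $\sqrt{\log T}$. Our instance can be viewed as model selection among orthogonal linear models. Lower bounds for other model selection problems appear in \citet{Marinov:2021}.

\paragraph{Techniques.}
Our algorithm combines the covering of \citet{Lu:2021}, tempered exponential weights as in \citet{Zhang:2022}, and the log-determinant barrier of \citet{Foster:2020}. We claim no novelty for these components. Our embedding of rank-one problems uses the induced matchings of \citet{Ruzsa:1978}. Progression-free sets serve a similar purpose in fast matrix multiplication \citep{Coppersmith:1990}.

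\section{Preliminaries}
This section defines the model and collects the external results used in the proofs.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, $\ip AB=\tr(A^\top B)$ and $\|x\|_M=\sqrt{x^\top Mx}$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. Logarithms are natural, and $c,C$ denote positive absolute constants. We assume $1\le r\le\min\{d_1,d_2\}$ and $\max\{d_1,d_2\}\ge2$.

\paragraph{Learning Model.}
In round $t\in[T]$, the environment displays a finite nonempty set $\SX_t\subset\R^{d_1\times d_2}$, which may depend on $\Theta^*$ and on the previous rounds. The learner chooses $X_t\in\SX_t$, possibly at random, and observes
\[
y_t=\mu(\ip{X_t}{\Theta^*})+\eta_t .
\]
The learner knows $d_1,d_2,r,T$ and $\mu$.

\begin{assume}[Low rank and bounded norms]\label{ass:rank}
We have $\operatorname{rank}(\Theta^*)\le r$ and $\|\Theta^*\|_F\le1$, and every arm satisfies $\|X\|_F\le1$.
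\end{assume}

\begin{assume}[Smooth link]\label{ass:link}
On $[-1,1]$, the link is twice continuously differentiable, with $\mu(0)=0$, $0<c_\mu\le\mu'\le1$ and $|\mu''|\le1$.
\end{assume}

\begin{assume}[Sub-Gaussian noise]\label{ass:noise}
Conditionally on the past, $\SX_t$ and $X_t$, we have $\E e^{u\eta_t}\le e^{u^2/2}$ for all $u\in\R$.
\end{assume}

Any twice continuously differentiable link with positive derivative satisfies Assumption~\ref{ass:link} after shifting and scaling.

\paragraph{Minimax Regret.}
The regret of the learner is
\[
R(T)=\sum_{t=1}^T\Big[\max_{X\in\SX_t}\mu(\ip X{\Theta^*})-\mu(\ip{X_t}{\Theta^*})\Big].
\]
For a given link, $\MR_T$ is the infimum over learners of the supremum of $\E R(T)$ over all environments satisfying the assumptions. We define $\MR_T^{\rm fix}$ in the same way for environments with $\SX_1=\dots=\SX_T$.

\paragraph{Auxiliary Tools.}
Besides textbook concentration and covering bounds \citep{Vershynin:2018}, we use three results.

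\begin{fact}[{Borell's lemma; \citealp[Theorem~2.4.6]{Brazitikos:2014}}]\label{fact:borell}
There is an absolute constant $C_B\ge1$ such that $(\E\|Z\|^2)^{1/2}\le C_B\,\E\|Z\|$ for every norm and every random vector $Z$ with a log-concave density.
\end{fact}

\begin{fact}[\citealp{Behrend:1946}]\label{fact:behrend}
For every $r\ge1$, there is a set $S\subseteq[r]$ with $|S|\ge re^{-C\sqrt{\log r}}$ in which $\alpha+\alpha'=2\alpha''$ implies $\alpha=\alpha'=\alpha''$.
\end{fact}

\begin{fact}[{\citealp[Theorem~24.1]{Lattimore:2020}}]\label{fact:cube}
In the linear bandit with arm set $[-1,1]^n$ and standard Gaussian noise, every learner has expected regret at least $cn\sqrt T$ for some parameter in $\{\pm T^{-1/2}\}^n$.
\end{fact}

\section{Lower Bounds and Algorithm}
We first construct the hard adaptive arm sets. We then give an algorithm that matches the resulting lower bound, and finally turn to fixed arm sets.

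\subsection{Arm Sets That Hide the Row Space}\label{sec:construction}
Two-stage methods first identify the row and column spaces of $\Theta^*$ and then learn inside them. Our arm sets make the first stage impossible. The parameter lies in one of $G\approx d_2/r$ groups of columns. Each arm is shifted so that its predicted reward is zero \emph{even under the hypothesis that its own group is the active one}. The rewards then never favor one group over another, and the learner has to solve all $G$ problems.

\paragraph{Groups and Prior.}
By transposition, assume $d_1\ge d_2$. Let $G=\lfloor d_2/r\rfloor$ and $q=d_1r-1\ge1$. Fix $G$ disjoint groups of $r$ columns, and identify the entries of each group with $\R^q\times\R$. We write $[x,x_0]_j$ for the matrix that equals $(x,x_0)$ on group $j$ and vanishes elsewhere. Such a matrix has rank at most $r$. Set
\begin{equation}\label{eq:parameters}
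\sigma=\frac{c_\mu^2}{2},\quad a=\frac{\sigma}{4\sqrt q},\quad H=\frac{T}{Gq^2},\quad
\rho=\varepsilon_0\sqrt{\frac{\log(1+H)}{H}},\quad \gamma=\rho a,
\end{equation}
where $\varepsilon_0=\min\{e^{-6},1/(2C_B)\}$. Note that $\rho\le\varepsilon_0$. Draw $J$ uniformly from $[G]$ and, independently, $\theta$ uniformly from $Q=[-a,a]^q$. The unknown matrix is
\[
\Theta^*=[\theta,1/2]_J .
\]

\paragraph{Centered Arms.}
Let $\nu$ be a probability density on $Q$, with mean $m_\nu$ and covariance $\Sigma_\nu$. Put $M_\nu=\gamma^{-2}\Sigma_\nu+4I$. Let $F_\nu$ be a finite $1/2$-net of the sphere $\{x:\|x\|_{M_\nu}=1\}$, in the norm $\|\cdot\|_{M_\nu}$. Every $x\in F_\nu$ satisfies
\begin{equation}\label{eq:net}
\|x\|_2\le\tfrac12,\qquad \Var_\nu\ip x\theta\le\gamma^2,
\end{equation}
and $|\ip x\theta|\le\sigma/8$ on $Q$. By the intermediate value theorem, there is an offset $\beta_\nu(x)\in[-\sigma/8,\sigma/8]$ such that
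\begin{equation}\label{eq:center}
g_{\nu,x}(\theta):=\frac{\mu(\ip x\theta+\beta_\nu(x))}{\sigma}
\qquad\text{satisfies}\qquad \int g_{\nu,x}\,\nu=0 .
\end{equation}
Since $\mu$ is $1$-Lipschitz, $|g_{\nu,x}|\le1/4$.

\paragraph{The Environment.}
The environment keeps a density $\nu_{t,j}$ for each group, starting from the uniform density $\nu_0$ on $Q$. In round $t$ it displays
\[
\SX_t=\big\{[x,2\beta_{\nu_{t,j}}(x)]_j:\ j\in[G],\ x\in F_{\nu_{t,j}}\big\}.
\]
Suppose the learner plays the arm indexed by $(j,x)$, and write $g=g_{\nu_{t,j},x}$. The reward is $y_t=\sigma\xi_t$, where the sign $\xi_t\in\{\pm1\}$ has mean $g(\theta)$ if $j=J$ and mean zero otherwise. The mean reward is thus $\mu(\ip{X_t}{\Theta^*})$, and Assumptions~\ref{ass:rank} and~\ref{ass:noise} hold. The environment then sets
\begin{equation}\label{eq:update}
\nu_{t+1,j}=(1+\xi_tg)\,\nu_{t,j}
\end{equation}
and leaves the other densities unchanged. By \eqref{eq:center}, $\nu_{t+1,j}$ is a probability density without any renormalization.

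\begin{thm}\label{thm:lower}
For every link satisfying Assumption~\ref{ass:link} and all $d_1,d_2,r,T$,
\[
\MR_T\ \ge\ c\,c_\mu^3\sqrt{psT\log\Big(1+\frac{T}{ps}\Big)} .
\]
\end{thm}

\begin{rem}
The hard arm sets are a known deterministic function of the past arms and rewards, and they do not otherwise depend on $\Theta^*$. The rewards take two values, and $\|\Theta^*\|_F\ge1/2$. The hardness is therefore not caused by unbounded noise or by a vanishing parameter. For $T\le ps$, the regret is linear in $T$.
\end{rem}

\subsection{A Matching Algorithm}
Let $\epsilon=\min\{1,\sqrt{s/T}\}$. Take minimal $\epsilon/2$-nets of the unit balls
\[
\{U\in\R^{d_1\times r}:\|U\|_{\rm op}\le1\},\qquad \{V\in\R^{d_2\times r}:\|V\|_F\le1\},
\]
each in its own norm. Let $\mathcal N$ be the set of products $UV^\top$ of net points. For a distribution $\pi$ on $\SX_t$, define $\Gamma(\pi)=\E_{X\sim\pi}[\operatorname{vec}(X)\operatorname{vec}(X)^\top]$, viewed as an operator on the span of $\SX_t$. Algorithm~\ref{alg:main} estimates $\Theta^*$ by exponential weights on $\mathcal N$, and it explores by keeping $\det\Gamma(\pi)$ large.

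\begin{algorithm}[t]
\caption{Low-Rank Exponential Weights with a Log-Determinant Barrier}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $T,r,\mu,c_\mu$
\STATE Set $B=56c_\mu^{-2}s\log(1+T/s)$ and $\lambda=2\sqrt{pT/B}$, and let $w_1$ be uniform on $\mathcal N$
\FOR{$t=1,\dots,T$}
\STATE Compute $\widehat\Theta_t=\sum_{A\in\mathcal N}w_t(A)A$ and observe $\SX_t$
\STATE Let $\pi_t$ maximize $\E_{X\sim\pi}\ip X{\widehat\Theta_t}+\lambda^{-1}\log\det\Gamma(\pi)$ over distributions on $\SX_t$
\STATE Play $X_t\sim\pi_t$ and observe $y_t$
\STATE Set $w_{t+1}(A)\propto w_t(A)\exp\big(-\frac14(y_t-\mu(\ip{X_t}A))^2\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Under Assumptions~\ref{ass:rank}--\ref{ass:noise}, Algorithm~\ref{alg:main} satisfies
\[
\E R(T)\le\frac{15}{c_\mu}\sqrt{psT\log\Big(1+\frac Ts\Big)} .
\]
\end{thm}

If $T\ge p^2s$, then $1+T/s\le(1+T/(ps))^2$, so the two theorems match. In this range $T\ge s^3/4$, because $s\le2p$, and hence $\log(1+T/s)$ is of order $\log T$.

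\begin{cor}\label{cor:minimax}
If $T\ge p^2s$, then, with constants depending only on $c_\mu$,
\[
\MR_T=\Theta\Big(\sqrt{d_1d_2(d_1+d_2)\,r\,T\log T}\Big).
\]
\end{cor}

\begin{rem}
For $T\le ps$, Theorem~\ref{thm:lower} matches the trivial bound $2T$. For $ps<T<p^2s$, the two theorems differ by a factor $O(\sqrt{\log p})$. The dimension factor $\sqrt{ps}$ is the geometric mean of the factor $p$ for an unstructured matrix and the factor $s$ for a known subspace. Algorithm~\ref{alg:main} enumerates $\mathcal N$ and is not computationally efficient.
\end{rem}

\subsection{Fixed Arm Sets}
A fixed arm set lets the learner repeat a measurement, so the construction above no longer applies. We use a random code of rank-one arms instead. The code is large enough that identifying a codeword takes many observations, but too small to support power iteration. We then embed many independent copies of this problem in one matrix.

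\begin{thm}\label{thm:fixed}
Let $\mu(z)=z$, $d=\min\{d_1,d_2\}$ and $T\ge d^{5/2}r^{7/2}$. Then, already for standard Gaussian noise,
\[
\MR_T^{\rm fix}\ \ge\ \frac{c\,d^{5/4}r^{3/4}\sqrt T}{e^{C\sqrt{\log r}}\,\log(100T)} .
\]
\end{thm}

\begin{rem}
Revealing only the sign of each reward cannot help the learner. Theorem~\ref{thm:fixed} therefore also holds for binary rewards under the probit link. Both lower bounds apply to every objective of a lexicographic problem: take all objectives, and their observed rewards, to be identical.
\end{rem}

\begin{rem}
These results are compatible with the explicit bound of \citet{Xue:2026}, whose dimension factor is $s+\sqrt{Ms}/D_{rr}$. Here $D_{rr}$ is the $r$-th singular value of $\Theta^*$, and $M$ bounds the second moments of the score $S(X)_{ij}$ of an exploration distribution. Their simplified rate $s\sqrt T$ uses the further condition $\sqrt{Ms}/D_{rr}=O(s)$. However, Stein's identity $\E[S(X)_{ij}X_{ij}]=1$ gives $\E X_{ij}^2\ge1/M$. Under Assumption~\ref{ass:rank} this forces $M\ge p$, while $D_{rr}\le r^{-1/2}$. The condition can thus hold only if $\min\{d_1,d_2\}=O(1)$. The dependence of $M$ on the dimension is also discussed by \citet{Jang:2024} and in the arXiv version of \citet{Kang:2022}. Theorem~\ref{thm:fixed} shows that no other method attains the simplified rate on all arm sets.
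\end{rem}

\section{Conclusion and Future Work}
We determined the minimax regret of generalized low-rank matrix bandits with adaptive arm sets. The low-rank assumption replaces exactly one of the two factors $\sqrt p$ in the linear bandit rate by $\sqrt s$. We also showed that the ambient dimension cannot be eliminated when the arm set is fixed.

For fixed arm sets and square matrices, a gap of roughly $(d/r)^{1/4}$ remains between Theorems~\ref{thm:upper} and~\ref{thm:fixed}. It is also open which arm sets admit a polynomial-time learner with the guarantee of Theorem~\ref{thm:upper}.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{Proof roadmap.}
We bound the regret averaged over the prior of Section~\ref{sec:construction}. By conditioning on the learner's random seed, we may assume that the learner is deterministic. We first show that the history is independent of $J$ and that the learner earns zero on average. Consequently, only a $1/G$ share of the information gathered concerns the active group, and the posterior of $\theta$ stays spread out. A spread-out posterior guarantees that some displayed arm has a large reward.

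\paragraph{Step 1: The history is independent of the active group.}

\begin{lem}\label{lem:blind}
The signs $\xi_1,\dots,\xi_T$ are independent and uniform, and they are independent of $J$. Given $\xi_1,\dots,\xi_{t-1}$ and $J=j$, the vector $\theta$ has density $\nu_{t,j}$. This density is log-concave.
\end{lem}

\begin{proof}
The arm sets, the arms played and the densities are functions of the past signs. Given $J=j$ and $\theta$, a round played in group $j$ has likelihood $(1+\xi g(\theta))/2$, where $\xi$ and $g$ belong to that round. Every other round has likelihood $1/2$. By \eqref{eq:update}, the joint density of $(J,\theta,\xi_1,\dots,\xi_{t-1})$ is therefore
\[
G^{-1}\,2^{-(t-1)}\,\nu_{t,j}(\theta),\qquad 1\le t\le T+1 .
\]
Each $\nu_{t,j}$ integrates to one, which proves the claims about the joint law.

For log-concavity, let $h(z)=\sigma+\xi\mu(z)$ with $|z|\le\sigma/4$. Then $0<h\le2\sigma$, and
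\[
hh''\le2\sigma=c_\mu^2\le(h')^2 .
\]
Thus $\log h$ is concave. The density $\nu_{t,j}$ is proportional to the indicator of $Q$ times a product of such functions, each composed with an affine map.
\end{proof}

In particular, $\E\mu(\ip{X_t}{\Theta^*})=\E y_t=0$, and so
\begin{equation}\label{eq:regret-is-max}
\E R(T)=\sum_{t=1}^T\E\max_{X\in\SX_t}\mu(\ip X{\Theta^*}).
\end{equation}

\paragraph{Step 2: The posterior stays wide.}
Call a density $\nu$ \emph{wide} if at least $q/2$ eigenvalues of $\Sigma_\nu$ are at least $\gamma^2$.

\begin{lem}\label{lem:wide}
For every $t\in[T]$, the density $\nu_{t,J}$ is wide with probability at least $1/2$.
\end{lem}

\begin{proof}
Let $D(\nu)=\int\nu\log(\nu/\nu_0)\ge0$. Consider one update \eqref{eq:update}. By Lemma~\ref{lem:blind}, its sign $\xi$ is uniform given the past. Using $(1+u)\log(1+u)\le u+u^2$, we obtain
\[
\E_\xi D\big((1+\xi g)\nu\big)-D(\nu)=\int\E_\xi\big[(1+\xi g)\log(1+\xi g)\big]\nu\le\int g^2\nu .
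\]
By \eqref{eq:center}, the last integral is $\Var_\nu g$. This is at most $\gamma^2/\sigma^2$, by \eqref{eq:net} and the Lipschitz property of $\mu$. Only one density changes in each round, and $J$ is uniform and independent of the history. Hence
\begin{equation}\label{eq:information}
\E D(\nu_{t,J})=\frac1G\sum_{j=1}^G\E D(\nu_{t,j})\le\frac{T\gamma^2}{G\sigma^2}=\varepsilon_0^2\,\frac q{16}\log(1+H).
\end{equation}

Now suppose that $\nu$ is not wide, and let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $\Sigma_\nu$. More than $q/2$ of the ratios $\lambda_i/a^2$ are below $\rho^2$. All the ratios together sum to at most $q$, because $\nu$ is supported on $Q$. Applying $\log u\le u$ to the remaining ratios gives
\[
\sum_{i=1}^q\log(\lambda_i/a^2)\le q\log\rho+q .
\]
Among densities with a given covariance, the Gaussian has the largest entropy. Therefore
\[
D(\nu)\ge q\log(2a)-\frac12\sum_{i=1}^q\log(2\pi e\lambda_i)
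\ge\frac q2\Big(\log\frac1\rho-1-\log\frac{\pi e}2\Big)\ge\frac q4\log\frac1\rho,
\]
where the last step uses $\rho\le e^{-6}$. The inequality $\log(1+H)\le H/\sqrt{1+H}$ gives $\rho\le(1+H)^{-1/4}$. Thus $D(\nu)\ge\frac q{16}\log(1+H)$. By \eqref{eq:information} and Markov's inequality, $\nu_{t,J}$ fails to be wide with probability at most $\varepsilon_0^2$.
\end{proof}

\paragraph{Step 3: Reward of the best arm.}

\begin{lem}\label{lem:best}
For every $t\in[T]$,
\[
\E\max_{X\in\SX_t}\mu(\ip X{\Theta^*})\ge\frac{c_\mu\gamma\sqrt q}{32C_B}.
\]
\end{lem}

\begin{proof}
Condition on $J$ and the past signs, and write $\nu=\nu_{t,J}$. For $x\in F_\nu$, put
\[
W_x=\ip x{\theta-m_\nu},\qquad b_x=\beta_\nu(x)+\ip x{m_\nu}.
\]
The corresponding arm of group $J$ has mean reward $\mu(W_x+b_x)$. We have $\E_\nu W_x=0$, $\E_\nu W_x^2\le\gamma^2$ and $\E_\nu\mu(W_x+b_x)=0$. Taylor's theorem at $b_x$ gives $|\mu(b_x)|\le\gamma^2/2$. Since $\gamma\le\varepsilon_0c_\mu^2/8$, it follows that
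\[
|b_x|\le\frac{\gamma^2}{2c_\mu}\le\frac{\varepsilon_0c_\mu\gamma}{16}\le\frac{c_\mu\gamma}{32C_B}.
\]
Because $F_\nu$ is a $1/2$-net, $\max_xW_x\ge\frac12\|\theta-m_\nu\|_{M_\nu^{-1}}$. Also $\mu(W+b)\ge c_\mu W-|b|$ for $W\ge0$. Hence
\begin{equation}\label{eq:best}
\max_{X\in\SX_t}\mu(\ip X{\Theta^*})\ge\frac{c_\mu}2\|\theta-m_\nu\|_{M_\nu^{-1}}-\frac{c_\mu\gamma}{32C_B}.
\end{equation}
If $\nu$ is wide, then
\[
\E_\nu\|\theta-m_\nu\|^2_{M_\nu^{-1}}=\tr(\Sigma_\nu M_\nu^{-1})=\sum_{i=1}^q\frac{\gamma^2\lambda_i}{\lambda_i+4\gamma^2}\ge\frac{q\gamma^2}{10}.
\]
In that case, Lemma~\ref{lem:blind} and Fact~\ref{fact:borell} give $\E_\nu\|\theta-m_\nu\|_{M_\nu^{-1}}\ge\gamma\sqrt{q/10}/C_B$. Take expectations in \eqref{eq:best} and apply Lemma~\ref{lem:wide}. The claim follows from $q\ge1$ and $\frac1{4\sqrt{10}}-\frac1{32}\ge\frac1{32}$.
\end{proof}

\paragraph{Step 4: Completion of the proof.}
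By \eqref{eq:parameters}, $\gamma\sqrt q=\rho c_\mu^2/8$. Combining \eqref{eq:regret-is-max} with Lemma~\ref{lem:best} yields
\[
\E R(T)\ge\frac{c_\mu^3\,\rho T}{256C_B}=\frac{\varepsilon_0c_\mu^3}{256C_B}\sqrt{Gq^2T\log\Big(1+\frac T{Gq^2}\Big)} .
\]
We have $d_2/(2r)\le G\le d_2/r$, $\ d_1r/2\le q\le d_1r$ and $d_1r\le s\le2d_1r$. Hence $ps/16\le Gq^2\le ps$. Some $\Theta^*$ in the support of the prior has at least the average regret, which proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:upper}}

\paragraph{Proof roadmap.}
We bound the cumulative prediction error of $\widehat\Theta_t$ and then convert it into regret through the optimality condition for $\pi_t$. If $T\le s$, the claim follows from $R(T)\le2T$. We therefore assume $T>s$.

\paragraph{Step 1: Prediction error.}

\begin{lem}\label{lem:estimation}
We have $\sum_{t=1}^T\E\ip{X_t}{\widehat\Theta_t-\Theta^*}^2\le B$.
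\end{lem}

\begin{proof}
Every element of $\mathcal N$ has Frobenius norm at most one. The singular value decomposition gives $\Theta^*=UV^\top$ with $\|U\|_{\rm op}\le1$ and $\|V\|_F\le1$. Hence some $A_0\in\mathcal N$ satisfies $\|A_0-\Theta^*\|_F\le\epsilon$. The volumetric bound on nets gives
\[
\log|\mathcal N|\le s\log(1+4/\epsilon)\le3s\log(1+T/s).
\]
Let $\delta_t(A)=\mu(\ip{X_t}A)-\mu(\ip{X_t}{\Theta^*})\in[-2,2]$ and $\zeta_t(A)=\delta_t(A)^2-2\eta_t\delta_t(A)$. The update can be written as $w_{t+1}\propto w_te^{-\zeta_t/4}$. Put $Z_t=\sum_Aw_t(A)e^{-\zeta_t(A)/4}$. Averaging over the noise in round $t$,
\[
\E_{\eta_t}e^{-\zeta_t(A)/4}\le e^{-\delta_t(A)^2/8}\le1-\delta_t(A)^2/16 .
\]
Since $\log Z_t\le Z_t-1$, we get $\E\log Z_t\le-\frac1{16}\E\sum_Aw_t(A)\delta_t(A)^2$. On the other hand, the product of the $Z_t$ telescopes, so
\[
\sum_t\log Z_t\ge-\log|\mathcal N|-\frac14\sum_t\zeta_t(A_0).
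\]
As $\E\zeta_t(A_0)\le\epsilon^2$, these two bounds imply
\[
\sum_t\E\sum_Aw_t(A)\delta_t(A)^2\le16\log|\mathcal N|+4T\epsilon^2\le56s\log(1+T/s).
\]
Finally, $|\delta_t(A)|\ge c_\mu|\ip{X_t}{A-\Theta^*}|$, and Jensen's inequality gives the claim.
\end{proof}

\paragraph{Step 2: From prediction error to regret.}
Fix a round. Let $X^*$ be an optimal arm, and write
\[
\bar X=\E_{X\sim\pi_t}X,\qquad h=\|\operatorname{vec}(X^*)\|_{\Gamma(\pi_t)^{-1}},\qquad
e_t=\big(\E_{X\sim\pi_t}\ip X{\Theta^*-\widehat\Theta_t}^2\big)^{1/2}.
\]
The operator $\Gamma(\pi_t)$ is invertible on the span of $\SX_t$, because the objective is finite at $\pi_t$. The derivative of the objective toward the point mass at $X^*$ is nonpositive, which gives $\ip{X^*-\bar X}{\widehat\Theta_t}\le(p-h^2)/\lambda$. By the Cauchy--Schwarz inequality, $\ip{X^*-\bar X}{\Theta^*-\widehat\Theta_t}\le he_t+e_t$. Adding these bounds,
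\[
\ip{X^*-\bar X}{\Theta^*}\le\frac{p-h^2}\lambda+he_t+e_t\le\frac{p+1}\lambda+\frac{\lambda e_t^2}2 .
\]
The link is increasing and $1$-Lipschitz, so the left side bounds the conditional expected regret of the round. Summing over rounds and applying Lemma~\ref{lem:estimation},
\[
\E R(T)\le\frac{2pT}\lambda+\frac{\lambda B}2=2\sqrt{pTB}.
\]
Since $2\sqrt{56}<15$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:fixed}}

\paragraph{Proof roadmap.}
Step~1 selects a random code of rank-one arms. Step~2 shows that no learner finds a codeword correlated with a Gaussian rank-one parameter. Step~3 transfers this conclusion to a parameter that is itself a codeword, in which case a good arm exists. Step~4 embeds $r^{2-o(1)}$ copies of this problem in rank $r$.

Put $\ell=\log(100T)$ and $b=\lfloor d/(3r)\rfloor$. If $b<(100\ell)^2$, then $(d/r)^{1/4}\le C\ell$, and it suffices to prove the bound $c\,dr\sqrt T$. For this, apply Fact~\ref{fact:cube} in a $d\times r$ submatrix. Keep only the vertices of the cube, which include an optimal arm. Divide the arms by $\sqrt{dr}$ and multiply the parameter by $\sqrt{dr}$, so that its norm is $dr/\sqrt T\le1$.

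We may thus assume $(100\ell)^2\le b\le T$. Set
\[
k=\sqrt b,\qquad N=\lceil e^k\rceil,\qquad \Lambda=10\sqrt\ell,\qquad \Delta=\frac b{\Lambda^2}\sqrt{\frac k{8T}} .
\]
Then $k\ge100\ell\ge460$ and $T\le e^{k/100}\le N/2$.

\paragraph{Step 1: Choice of the code.}
A code consists of pairs $(x_i,z_i)\in\R^b\times\R^b$ for $i\in[N]$. For $u,v\in\R^b$, let $\mathcal B(u,v)$ be the $N$-armed bandit with standard Gaussian noise in which arm $i$ has mean $\Delta\ip{x_i}u\ip{z_i}v$. We say that a sequence $\mathbf i=(i_1,\dots,i_T)$ \emph{misses} $(u,v)$ if
\[
|\ip{x_{i_t}}u|\le\Lambda/\sqrt b\quad\text{and}\quad|\ip{z_{i_t}}v|\le\Lambda/\sqrt b\qquad\text{for all }t\in[T].
\]
For $y\in\R^T$, write $f_t=\Delta\ip{x_{i_t}}u\ip{z_{i_t}}v$ and define
\[
L=\exp\Big(\sum_t\big(y_tf_t-\tfrac12f_t^2\big)\Big),\qquad
\phi(\mathbf i,y;u,v)=\min\{L,e^{k/4}\}\,\mathbf 1\{\mathbf i\text{ misses }(u,v)\}.
\]
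Let $\mathcal G$ be the centered Gaussian law on $\R^b$ with covariance $I/b$. Let $\bar\phi(\mathbf i,y)$ be the mean of $\phi$ over independent $u,v\sim\mathcal G$. Let $\hat\phi(\mathbf i,y)$ be the average of $\phi(\mathbf i,y;x_j,z_j)$ over the indices $j$ that do not occur in $\mathbf i$. Below, $\E_y$ denotes expectation over a standard Gaussian $y\in\R^T$.

\begin{lem}\label{lem:code}
There is a code with the following properties.
\begin{enumerate}
\item[(a)] All $\|x_i\|_2^2$ and $\|z_i\|_2^2$ lie in $[1/2,2]$.
\item[(b)] If $0\preceq A\preceq I$ and $\tr A\le k$, then fewer than $b$ indices satisfy $x_i^\top Ax_i>25/k$. The same holds for the $z_i$.
\item[(c)] $\E_y\max_{\mathbf i\in[N]^T}|\hat\phi(\mathbf i,y)-\bar\phi(\mathbf i,y)|\le0.1$.
\end{enumerate}
\end{lem}

\begin{proof}
Draw all $2N$ vectors independently from $\mathcal G$. By chi-square tail bounds, (a) fails with probability at most $4Ne^{-b/16}<0.1$.

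For (b), let the columns of $W\in\R^{b\times b}$ be $b$ given vectors $x_i$. Let $\Psi(W)$ be the supremum of $\|A^{1/2}W\|_F$ over the matrices $A$ in (b). This function is $1$-Lipschitz in the Frobenius norm, and $\E\Psi(W)\le\sqrt k\,\E\|W\|_{\rm op}\le2\sqrt k$. Gaussian concentration gives $\Pr(\Psi(W)>5\sqrt k)\le e^{-9bk/2}$. There are at most $N^b\le e^{2bk}$ choices of columns. Hence, except with probability $e^{-5bk/2}$, any $b$ of the numbers $x_i^\top Ax_i$ sum to at most $25k=b\cdot25/k$, for every admissible $A$. The same argument applies to the $z_i$, so (b) fails with probability below $0.1$.

For (c), fix $y$ and $\mathbf i$, and condition on the pairs indexed by $\mathbf i$. Then $\hat\phi$ is an average of at least $N/2$ independent variables in $[0,e^{k/4}]$, each with mean $\bar\phi$. By Hoeffding's lemma, $\hat\phi-\bar\phi$ is sub-Gaussian with variance proxy $e^{-k/2}$. This remains true without the conditioning. Taking expectation over the code,
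\[
\E\max_{\mathbf i}|\hat\phi-\bar\phi|\le\sqrt{2e^{-k/2}\log(2N^T)}\le\sqrt{6kTe^{-k/2}}\le0.01 .
\]
After integrating over $y$, Markov's inequality shows that (c) fails with probability at most $0.1$.
\end{proof}

We fix such a code from now on.

\paragraph{Step 2: A Gaussian parameter is missed.}

\begin{lem}\label{lem:miss}
Let $u,v\sim\mathcal G$ be independent. The arm sequence of any deterministic learner in $\mathcal B(u,v)$ misses $(u,v)$ with probability at least $0.9$.
\end{lem}

\begin{proof}
Let $g=\sqrt b\,u$ and $g'=\sqrt b\,v$. Consider the event $\mathcal E$ that, for some $t$,
\[
|\ip{x_{i_t}}g|>\Lambda\quad\text{and}\quad|\ip{z_{i_\tau}}{g'}|\le\Lambda\ \text{ for all }\tau<t .
\]
If the sequence does not miss $(u,v)$, then $\mathcal E$ or its counterpart with the two sides exchanged occurs. It therefore suffices to show $\Pr(\mathcal E)\le0.05$.

Condition on $g'$, and replace the observations by $y_t=\ip{a_t}g+\eta_t$, where
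\[
a_t=\frac\Delta b\,\ip{z_{i_t}}{g'}\,\mathbf 1\{|\ip{z_{i_t}}{g'}|\le\Lambda\}\,x_{i_t}.
\]
The two processes agree until the indicator first vanishes, so $\Pr(\mathcal E)$ is unchanged. The vector $a_t$ is determined before $y_t$ is observed, and
\[
\sum_t\|a_t\|_2^2\le2T\Delta^2\Lambda^2/b^2\le k .
\]
After round $t$, the posterior of $g$ is Gaussian, with some mean $m_t$ and covariance $\Sigma_t=(I+\sum_{\tau\le t}a_\tau a_\tau^\top)^{-1}$. The matrices $A_t=I-\Sigma_t$ are predictable and nondecreasing. They satisfy $0\preceq A_t\preceq I$ and $\tr A_t\le k$. Given the past, $m_t-m_{t-1}$ is a centered Gaussian with covariance $A_t-A_{t-1}$.

Thus $\ip{x_i}{m_t}$ is a martingale starting at zero, with conditionally Gaussian increments and predictable variation $x_i^\top A_tx_i\le2$. By the exponential maximal inequality, such a martingale with variation at most $V$ ever leaves $[-w,w]$ with probability at most $2e^{-w^2/(2V)}$.

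Say that index $i$ is \emph{activated} in the first round $t_i$ with $x_i^\top A_{t_i}x_i>25/k$, and set $t_i=\infty$ if there is no such round. Activation is known before the reward of that round is observed. By Lemma~\ref{lem:code}(b) applied to $A_T$, fewer than $b$ indices are ever activated. We now control three contributions to $\ip{x_{i_t}}g$.

\emph{Before activation.} The variation is at most $25/k$. Hence $|\ip{x_i}{m_t}|\le10$ for all $i$ and all $t<t_i$, except with probability $2Ne^{-2k}\le4e^{-k}$.

\emph{After activation.} List the activated indices by activation time, breaking ties by index. Fix a position in this list, and let $i$ be the random index in that position. The process equal to $\ip{x_i}{m_t-m_{t_i-1}}$ for $t\ge t_i$, and to zero until the position is filled, is a martingale of the above kind with variation at most $2$. There are fewer than $b\le T$ positions. Hence all these processes stay in $[-2\sqrt\ell,2\sqrt\ell]$, except with probability $2Te^{-\ell}=0.02$.

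\emph{Posterior residual.} Given the past, $\ip{x_{i_t}}{g-m_{t-1}}$ is a centered Gaussian with variance at most $2$. It lies in $[-2\sqrt\ell,2\sqrt\ell]$ for all $t$, except with probability $2Te^{-\ell}=0.02$.

Outside these exceptions, $|\ip{x_{i_t}}g|\le10+4\sqrt\ell\le\Lambda$ for all $t$. Therefore $\Pr(\mathcal E)\le0.04+4e^{-k}\le0.05$.
\end{proof}

\paragraph{Step 3: A planted codeword is missed.}

\begin{lem}\label{lem:rankone}
Let $J$ be uniform on $[N]$. Every learner has expected regret at least $\Delta T/32$ in $\mathcal B(x_J,z_J)$.
\end{lem}

\begin{proof}
We may assume that the learner is deterministic, so that its arm sequence is a function $\mathbf i(y)$ of the rewards. In $\mathcal B(u,v)$, the reward vector has density $L$ with respect to the standard Gaussian law, where $L$ is evaluated at $\mathbf i(y)$.

If $\mathbf i(y)$ misses $(u,v)$, then $\sum_tf_t^2\le T\Delta^2\Lambda^4/b^2=k/8$. Writing $y_t=f_t+\eta_t$, we then have
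\[
L\le e^{k/8}\exp\Big(\sum_t\big(\eta_tf_t-\tfrac12f_t^2\big)\Big).
\]
The last exponential has mean one in $\mathcal B(u,v)$. By Markov's inequality, the probability of missing with $L>e^{k/4}$ is at most $e^{-k/8}$. Averaging over $u,v\sim\mathcal G$ and using Lemma~\ref{lem:miss},
\[
\E_y\bar\phi(\mathbf i(y),y)\ge\Pr\big(\mathbf i\text{ misses }(u,v),\ L\le e^{k/4}\big)\ge0.9-e^{-k/8}\ge0.8 .
\]
At least $N/2$ indices are never played, and $\phi\ge0$. Lemma~\ref{lem:code}(c) therefore gives, in $\mathcal B(x_J,z_J)$,
\[
\Pr\big(\mathbf i\text{ misses }(x_J,z_J)\big)\ge\E_y\frac1N\sum_{j=1}^N\phi(\mathbf i(y),y;x_j,z_j)\ge\frac12\E_y\hat\phi(\mathbf i(y),y)\ge\frac14 .
\]
On this event, every arm played has mean at most $\Delta\Lambda^2/b\le\Delta/8$. Arm $J$ has mean at least $\Delta/4$, by Lemma~\ref{lem:code}(a). Since regret is nonnegative, the claim follows.
\end{proof}

\paragraph{Step 4: Embedding in rank $r$ and completion of the proof.}
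Take $S\subseteq[r]$ from Fact~\ref{fact:behrend}. Let $P=[r]\times S$ and $n=|P|$. Let $e_1,\dots,e_{3r}$ be the standard basis of $\R^{3r}$. We work in a $3rb\times3rb$ submatrix, viewed as a $3r\times3r$ array of $b\times b$ blocks. The pair $\omega=(h,\alpha)\in P$ is assigned the block $(h+\alpha,h+2\alpha)$. Distinct pairs receive distinct blocks.

There is one arm for every tuple $\mathbf j=(j_\omega)\in[N]^P$:
\[
X_{\mathbf j}=\frac1{2\sqrt n}\sum_{\omega=(h,\alpha)\in P}\big(e_{h+\alpha}e_{h+2\alpha}^\top\big)\otimes\big(x_{j_\omega}z_{j_\omega}^\top\big).
\]
Lemma~\ref{lem:code}(a) gives $\|X_{\mathbf j}\|_F\le1$. Draw independent uniform indices $J_\omega\in[N]$, and set
\[
\Theta^*=2\sqrt n\,\Delta\sum_{h=1}^ru_hv_h^\top,\qquad
u_h=\sum_{\alpha\in S}e_{h+\alpha}\otimes x_{J_{(h,\alpha)}},\qquad
v_h=\sum_{\alpha\in S}e_{h+2\alpha}\otimes z_{J_{(h,\alpha)}} .
\]
This matrix has rank at most $r$. Since $\|u_h\|_2\|v_h\|_2\le2|S|$, $n\le r^2$ and $T\ge d^{5/2}r^{7/2}$,
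\[
\|\Theta^*\|_F\le4n^{3/2}\Delta\le r^3b^{5/4}/\sqrt T\le1 .
\]

Suppose that $u_{h'}v_{h'}^\top$ is nonzero on the block assigned to $(h,\alpha)$. Then $h+\alpha=h'+\alpha'$ and $h+2\alpha=h'+2\alpha''$ for some $\alpha',\alpha''\in S$. Subtracting gives $\alpha+\alpha'=2\alpha''$, so $\alpha=\alpha'=\alpha''$ and $h'=h$. The block of $\Theta^*$ assigned to $\omega$ is therefore exactly $2\sqrt n\,\Delta\,x_{J_\omega}z_{J_\omega}^\top$, and
\[
\ip{X_{\mathbf j}}{\Theta^*}=\sum_{\omega\in P}\Delta\,\ip{x_{j_\omega}}{x_{J_\omega}}\,\ip{z_{j_\omega}}{z_{J_\omega}} .
\]

The arm set is a product, so the regret is the sum of the regrets of the $n$ coordinates. Fix $\omega$ and condition on all other indices $J_{\omega'}$. A learner for $\mathcal B(x_{J_\omega},z_{J_\omega})$ can simulate the matrix learner by adding the known contributions of the other coordinates to each reward. By Lemma~\ref{lem:rankone}, coordinate $\omega$ has expected regret at least $\Delta T/32$. Summing over $\omega$,
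\[
\E R(T)\ge\frac{n\Delta T}{32}\ge\frac{c\,n\,b^{5/4}\sqrt T}{\ell}.
\]
Substituting $n\ge r^2e^{-C\sqrt{\log r}}$ and $b\ge d/(6r)$ proves the theorem. \qed

\end{document}
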